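# Approximate Consistency of Ranking Methods in an Arbitrary Probability Space: A Fourth-Root Law for RankNet

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise ranking methods are consistent with the weighted pairwise disagreement loss (WPDL) when ratings come from a rank-differentiable probability space, and inconsistent in general. We determine how much they can lose when nothing is assumed about the probability space. For lists of $m$ objects with $K\ge3$ rating levels, the worst-case ratio between the limiting true risk of RankNet and the optimal true risk is $\Theta(\min\{(Km)^{1/4},m^{1/3}\})$. This growth is caused by the pair weights. For every fixed weight function allowed in WPDL, the ratio of the logistic loss is bounded if the weights are strictly monotone, and is $\Theta(m^{1/4})$ otherwise. With strictly monotone weights, a differentiable convex loss has a bounded ratio if and only if it is Lipschitz. For all weights, the ratio is $\Theta(m)$ for the squared hinge loss and infinite for the exponential loss.

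## 1 Introduction

In document retrieval and related applications, a ranking model is learned from sets of objects that assessors have rated on a few levels. Its quality can be measured by a *true loss* such as WPDL [10], which charges a weight for each misordered pair. Training usually replaces that charge with a convex *surrogate loss*. Examples are the logistic loss of RankNet [4], the exponential loss of RankBoost [11], and the squared hinge loss of the differentiable version of RankSVM [7].

These methods are not statistically consistent. Duchi et al. [10] showed this for labels given as preference graphs, and Gao and Zhou [12] showed it for binary ratings. Calauzènes et al. [6] extended the negative result for preference graphs to all convex losses of the scores. To reconcile such results with the practical success of the methods, Lan et al. [13] proved consistency for multi-level ratings drawn from a rank-differentiable probability space (RDPS). They also pointed out that the actual probability space is hard to know.

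This leaves open what the methods guarantee on rating data from an unknown space. Inconsistency alone does not say whether the risk is slightly too large or arbitrarily too large. We therefore study the *consistency ratio*: the largest factor, over all probability spaces, by which the limiting true risk of a method can exceed the optimal true risk.

Our main result is that the consistency ratio of RankNet, which weights all pairs equally, is
$$\Theta\big(\min\{(Km)^{1/4},\,m^{1/3}\}\big)$$
for $m$ objects and $K\ge 3$ levels, with absolute constants. We also identify the cause. WPDL requires that the weight of a pair does not decrease when its two ratings move apart. We call the weights *strict* if it always increases, and *flat* otherwise. For a fixed weight function, the ratios are as follows.

| Loss | Strict weights | Flat weights |
|---|---|---|
| Logistic | $\Theta(1)$ | $\Theta(m^{1/4})$ |
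| Any differentiable Lipschitz loss | $\Theta(1)$ | $O(m^{1/3})$ |
| Squared hinge | $\Theta(m)$ | $\Theta(m)$ |
| Exponential ($m\ge3$) | $\infty$ | $\infty$ |

All of these methods are consistent under RDPS, so that assumption does not distinguish among them. The results also show that copying the weights of the true loss into the surrogate can be a mistake. For the unweighted true loss, unweighted logistic training has an unbounded ratio, whereas weighting each pair by its rating difference gives a ratio of at most $19(K-1)$.

Section 2 defines the ratio and gives a sufficient condition for bounding it. Section 3 proves the upper and lower bounds. Section 4 compares them with earlier work and explains the role of the weights, and Section 5 concludes.

## 2 Preliminaries of Approximate Consistency

We use the setting of [13]. A set $\mathbf x$ of $m\ge2$ objects and its ratings $\mathbf r\in\{0,\dots,K-1\}^m$ are drawn from a probability measure $P$. A ranking function $f$ is any measurable map from $\mathbf x$ to scores $(f_1,\dots,f_m)$. The true loss and the weighted pairwise surrogate loss are
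$$l_0=\sum_{i,j:\,r_i>r_j}D(r_i,r_j)\,1_{\{f_i\le f_j\}},\qquad l_\Phi=\sum_{i,j:\,r_i>r_j}D(r_i,r_j)\,\phi(f_i-f_j).$$
The weight function $D$ is symmetric, is positive on distinct levels, and satisfies
$$D(a,c)\ge\max\{D(a,b),D(b,c)\}\qquad\text{for all }a<b<c. \tag{1}$$
Throughout, $\phi$ is convex, non-negative, non-increasing and differentiable, with $\phi'(0)<0$. This is exactly the class of losses in Theorem 5 of [13].

The conditional expectations of the two losses are $R_0(f|\mathbf x)$ and $R_\Phi(f|\mathbf x)$, and their full expectations are $R_0(f)$ and $R_\Phi(f)$. A star denotes the infimum over $f$. Breaking ties never increases $l_0$, so $R_0^*(\mathbf x)$ is attained by a linear order.

**Definition 1.** *A method is $C$-consistent on lists of length $m$ if, for every $P$ and every $\epsilon_1>0$, there is $\epsilon_2>0$ such that $R_\Phi(f)\le R_\Phi^*+\epsilon_2$ implies $R_0(f)\le CR_0^*+\epsilon_1$. Its consistency ratio $\rho_m(\phi,D)$ is the infimum of such $C\ge1$, and is $\infty$ if there is none.*

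Statistical consistency is the case $C=1$. Rescaling $\phi$ or $D$ does not change the ratio. Unless stated otherwise, we normalize
$$\phi'(0)=-1,\qquad \min_{a\ne b}D(a,b)=1,\qquad\text{and put}\quad \Delta=\max_{a\ne b}D(a,b).$$

Let $\psi=-\phi'$, which is non-negative and non-increasing. Write $\psi_{ij}=\psi(f_i-f_j)$ and $A(a,b)=D(a,b)1_{\{a>b\}}$. The *force* of $\mathbf r$ on object $i$ is
$$g_i(\mathbf r)=-\frac{\partial l_\Phi}{\partial f_i}=\sum_l A(r_i,r_l)\psi_{il}-\sum_kA(r_k,r_i)\psi_{ki}.$$
A bar denotes expectation over $\mathbf r$ given $\mathbf x$. Let $G=G(f|\mathbf x)=\sum_i|\bar g_i|$. By convexity, scores minimize the conditional surrogate risk exactly when $G=0$.

**Theorem 1.** *Suppose that $\psi$ is uniformly continuous with modulus $\omega$. For every $f$ and $t>0$,*
$$E_{\mathbf x}G\le (R_\Phi(f)-R_\Phi^*)/t+\Delta m^2\omega(2t). \tag{2}$$
*Consequently, the method is $C$-consistent if, for some constant $C'$, all scores and conditional distributions satisfy $R_0(f|\mathbf x)\le CR_0^*(\mathbf x)+C'G$.*

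*Proof.* Add $t\operatorname{sign}(\bar g_i)$ to each $f_i$. The first-order change in $R_\Phi(f|\mathbf x)$ is $-tG$. Each of the at most $m^2/2$ terms of $l_\Phi$ has remainder at most $2t\Delta\omega(2t)$. The new function has risk at least $R_\Phi^*$, which gives (2). For the consequence, choose $t$ small and then $\epsilon_2$ small. $\square$

The hypothesis holds for every Lipschitz $\phi$, since $\psi$ is then bounded, monotone and continuous. It also holds for the squared hinge loss. For the logistic loss, (2) gives $E_{\mathbf x}G\le 2m\sqrt{\Delta(R_\Phi(f)-R_\Phi^*)}$.

For a lower bound on $\rho_m$, it suffices to take a single $\mathbf x$ and exhibit a surrogate minimizer with a large ratio $R_0(f)/R_0^*$. In such examples we give ratings positive masses without normalizing their sum.

## 3 Main Results

We first prove an inequality that holds for every loss and weight function. It yields the conditions for a bounded ratio. We then determine the growth of the ratio when these conditions fail, ending with the result for RankNet in Theorem 8.

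### 3.1 Strict and Flat Weight Functions

**Definition 2.** *$D$ is strict if every inequality in (1) is strict, and flat otherwise. Let $\gamma$ be the minimum of $1$ and all the differences $D(a,c)-\max\{D(a,b),D(b,c)\}$ with $a<b<c$.*

Thus $D$ is strict exactly when $\gamma>0$. The weights $|a-b|$, $(a-b)^2$, $\sqrt{|a-b|}$ and $|2^a-2^b|$ are strict, as is every weight function for $K=2$. Constant weights are flat when $K\ge3$.

Fix $\mathbf x$, scores $f$, and a number $\Lambda\ge1$ that bounds all $\psi_{ij}$. Fix also a *reference order*, and number the objects $1,\dots,m$ from its top.

- An *error* is a pair $(i,j)$ with $r_i>r_j$ and $f_i\le f_j$. Let $L(\mathbf r)$ count the errors.
- A *conflict* is a pair $i<j$ with $r_i<r_j$. Let $e(\mathbf r)$ count the conflicts, and let $e_i(\mathbf r)$ count those containing $i$, so that $\sum_ie_i=2e$.

Unless stated otherwise, the reference order is optimal for $R_0(\cdot|\mathbf x)$. Then
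$$R_0(f|\mathbf x)\le\Delta\bar L,\qquad \bar e\le R_0^*(\mathbf x). \tag{3}$$

We compare the forces on two objects that $f$ ranks against the reference order. The next quantity measures how strongly the objects outside such a pair act on it.

**Definition 3.** *An inversion is a pair $i<j$ with $f_i\le f_j$. Its load is*
$$n_{ij}=\sum_{l>j}\psi_{il}+\sum_{k<i}\psi_{kj}.$$
*Let $v_{ij}(\mathbf r)$ be the number of errors $(i,l)$ with $i<l\le j$, plus the number of errors $(k,j)$ with $i\le k<j$.*

Inversions and loads do not depend on $\mathbf r$.

**Theorem 2.** *For any reference order, any inversion $(i,j)$ and any $\mathbf r$,*
$$g_i-g_j\ge v_{ij}+\gamma n_{ij}1_{\{r_i>r_j\}}-\Delta n_{ij}1_{\{r_i<r_j\}}-2\Delta\Lambda(e_i+e_j).$$

*Proof.* Since $f_i\le f_j$, we have $\psi_{jl}\le\psi_{il}$ and $\psi_{ki}\le\psi_{kj}$. Hence
$$g_i-g_j\ge H:=\sum_l[A(r_i,r_l)-A(r_j,r_l)]\psi_{il}+\sum_k[A(r_k,r_j)-A(r_k,r_i)]\psi_{kj}.$$

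(1) Suppose that $r_i>r_j$. All brackets are non-negative. The first is at least $\gamma$ if $r_l\le r_j$, and at least $1$ if $r_j\le r_l<r_i$. So an index $l>j$ contributes at least $\gamma\psi_{il}$ unless it conflicts with $j$. An index $l$ counted in $v_{ij}$ has $\psi_{il}\ge1$, and contributes at least $1$ unless it conflicts with $j$.

The second bracket is at least $\gamma$ if $r_k\ge r_i$, and at least $1$ if $r_j<r_k\le r_i$. The same reasoning applies to it, with conflicts involving $i$. Thus $H\ge v_{ij}+\gamma n_{ij}-\Lambda(e_i+e_j)$.

(2) Suppose that $r_i\le r_j$. Every $l$ counted in $v_{ij}$ conflicts with $j$, and every $k$ counted in it conflicts with $i$. Thus $v_{ij}\le e_i+e_j$. If $r_i=r_j$, then $H=0$ and the claim follows.

If $r_i<r_j$, all brackets are at least $-\Delta$. The first vanishes unless $r_l<r_j$, in which case $l>j$ or $l$ conflicts with $j$. The second vanishes unless $r_k>r_i$, in which case $k<i$ or $k$ conflicts with $i$. Therefore $H\ge-\Delta n_{ij}-\Delta\Lambda(e_i+e_j)$, and the claim follows again. $\square$

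We combine these inequalities through a greedy fractional matching. Fix $\theta\ge1$ and start with all coefficients $w_{ij}$ equal to zero. Visit the inversions in decreasing order of $j-i$, and raise each $w_{ij}$ as far as the constraints
$$\sum_jw_{ij}\le1,\qquad\sum_iw_{ij}\le1,\qquad w_{ij}n_{ij}\le\theta \tag{4}$$
allow. Call an inversion *tight* if $w_{ij}n_{ij}=\theta$. A tight inversion has $n_{ij}\ge\theta$. Let $X(\mathbf r)$ count the tight inversions with $r_i>r_j$. From (4),
$$\sum_{i,j}w_{ij}(e_i+e_j)\le4e. \tag{5}$$

**Theorem 3.** *For any reference order,*
$$\bar L\le(1-\gamma\theta)\bar X+\Delta(\theta+9\Lambda)\bar e+G. \tag{6}$$

*Proof.* Suppose that an inversion $(k,l)$ is not tight. One of the first two constraints in (4) was an equality just after it was visited. Hence $\sum_{j\ge l}w_{kj}=1$ or $\sum_{i\le k}w_{il}=1$. If $(k,l)$ is also an error, it is therefore counted with total coefficient at least $1$ in $\sum w_{ij}v_{ij}$. An error $(k,l)$ with $k>l$ is a conflict. It follows that
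$$L\le e+X+\sum w_{ij}v_{ij}.$$
At most $e$ inversions have $r_i<r_j$. So Theorem 2, (4) and (5) give
$$\sum w_{ij}(g_i-g_j)\ge\sum w_{ij}v_{ij}+\gamma\theta X-\Delta\theta e-8\Delta\Lambda e.$$
The left side equals $\sum_i\lambda_ig_i$, where $\lambda_i\in[-1,1]$ does not depend on $\mathbf r$. Its expectation is at most $G$. Combining the two displays proves (6). $\square$

### 3.2 Conditions of a Bounded Ratio

**Theorem 4.** *(1) If $D$ is strict and $\Lambda=\sup\psi<\infty$, then $\rho_m\le\Delta^2(1/\gamma+9\Lambda)$ for all $m$.*

*(2) For every $D$, every $m\ge3$ and every $z>0$ with $\psi(z)>0$,*
$$\rho_m\ge\frac{M}{2b(m-1)},\qquad\text{where}\quad M=\sum_{k=1}^{m-2}\psi(-kz),\quad b=2+\sum_{k\ge1}\psi(kz)<\infty.$$
*In particular, $\rho_m\to\infty$ if $\phi$ is not Lipschitz. The squared hinge loss has $\rho_m=\Omega(m)$, and the exponential loss has $\rho_m=\infty$.*

*Proof.* (1) Take $\theta=1/\gamma$ in (6), and apply (3) and Theorem 1.

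(2) The number $b$ is finite because $\psi$ is non-increasing and integrable on $(0,\infty)$. We use only two levels, so $D$ is a common factor that we omit. Identify a rating with its set of high objects. Give mass $1$ to $\{1\}$, mass $\eta=2b/M$ to $\{2,\dots,m\}$, and mass $W$ to each set $\{1,\dots,s\}$ with $2\le s<m$. A surrogate minimizer $f$ exists, because object $1$ is compared in both directions with every other object and $\phi(-u)\to\infty$ as $u\to\infty$.

We may assume that $\inf\phi=0$, and then $\phi(z)>0$. Choose $Z>0$ with $m^3\phi(Z)\le\phi(z)/2$. The scores $f_s=-sZ$ have surrogate risk at most $W\phi(z)/2$ plus a term independent of $W$. Scores with $f_s-f_{s+1}<z$ for some $s\ge2$ have risk at least $W\phi(z)$. For large $W$, the minimizer therefore satisfies $f_s-f_{s+1}\ge z$ for all $2\le s<m$.

Suppose that $f_1\ge f_2$. Then $f_1-f_{k+2}\ge kz$ for $1\le k\le m-2$. The ratings of mass $W$ contribute at most $0$ to $\bar g_1-\bar g_2$. The first rating contributes at most $b$, and the second at most $-\eta M=-2b$. This contradicts $\bar g=0$.

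Hence $f_1<f_2$, and $f$ has true risk at least $1$. The order $1,\dots,m$ has risk $\eta(m-1)$, which proves the bound.

If $\psi$ is unbounded, then $M/m\to\infty$ for fixed $z$. For $\psi(u)=\max\{1-u,0\}$, take $z=1/2$. For $\psi(u)=e^{-u}$, let $z\to\infty$. $\square$

With strict weights, the ratio is thus bounded in $m$ if and only if $\phi$ is Lipschitz.

### 3.3 Upper Bounds for Arbitrary Weights

When $\gamma=0$, the term $\bar X$ in (6) must be bounded separately. In this subsection, $\lesssim$ hides factors that depend only on $\Delta$.

Call $c_{kl}(\mathbf r)=\psi_{kl}1_{\{r_k>r_l\}}$ the *flow* from $k$ to $l$. In the sum $\sum_{k\le s}g_k$, the terms from pairs within $\{1,\dots,s\}$ cancel. Each remaining negative term comes from a conflict and has size at most $\Delta\Lambda$. Therefore
$$\sum_{k\le s<l}\bar c_{kl}\le\Delta\Lambda\bar e+G\qquad\text{for every }s. \tag{7}$$

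**Theorem 5.** *For every $D$,*
$$R_0(f|\mathbf x)\lesssim\big(\Lambda+(\Lambda^2m)^{1/3}\big)\big(R_0^*(\mathbf x)+G\big).$$
*Hence $\rho_m=O(m^{1/3})$ for each Lipschitz loss, and $\rho_m=O(m)$ for the squared hinge loss.*

*Proof.* Let $h=\theta/(4\Lambda)$, and let $(i,j)$ be tight. The terms of $n_{ij}$ whose two indices differ by at most $h$ sum to at most $2h\Lambda\le n_{ij}/2$.

Suppose that $r_i>r_j$. A term $\psi_{il}$ of $n_{ij}$ equals $c_{il}$ unless $l$ conflicts with $j$, and a term $\psi_{kj}$ equals $c_{kj}$ unless $k$ conflicts with $i$. Thus
$$n_{ij}/2\le\sum_{l>i+h}c_{il}+\sum_{k<j-h}c_{kj}+\Lambda(e_i+e_j).$$
Multiply by $w_{ij}$, sum over these inversions, and take expectations. A pair with $l-k>h$ occurs in (7) for more than $h$ values of $s$, so
$$\theta\bar X/2\le 2(m/h)(\Delta\Lambda\bar e+G)+4\Lambda\bar e.$$
Now put $\theta=(\Lambda^2m)^{1/3}$ and use (6) and (3). The claim for Lipschitz losses follows from Theorem 1.

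For the squared hinge loss, sort the scores and shrink every consecutive gap larger than $1$ to $1$. This preserves $l_0$ and does not increase $l_\Phi$. For the new scores we can take $\Lambda=m$ and apply (2). $\square$

The logistic loss admits a better bound. The reason is that a large flow through an object with many close neighbors forces a much larger flow past that object.

**Theorem 6.** *For the logistic loss and every $D$,*
$$R_0(f|\mathbf x)\lesssim(Km)^{1/4}\big(R_0^*(\mathbf x)+G\big).$$

*Proof.* Here $\psi(z)=2/(1+e^z)$ and $\Lambda=2$. Since $(1+e^u)(1+e^v)\ge1+e^{u+v}$,
$$\psi_{kl}\ge\psi_{ki}\psi_{il}/2. \tag{8}$$
Put $\theta=(Km)^{1/4}$, $\epsilon_i=\bar e_i+|\bar g_i|$, and $U=\sum_i\epsilon_i=2\bar e+G$. We twice use the symmetry that reverses the reference order, the scores and the levels. It preserves $\Delta$, (4) and tightness.

**Step 1: the flow through one object.** Define
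$$T_i=\sum_k(\bar c_{ki}+\bar c_{ik}),\qquad\nu_i=\max\Big\{\sum_{k<i}\psi_{ki},\ \sum_{l>i}\psi_{il}\Big\}.$$
We claim that
$$T_i\lesssim U/\nu_i+\epsilon_i. \tag{9}$$
By symmetry, assume that the second sum attains $\nu_i$.

If $e_i(\mathbf r)\le\nu_i/4$, the terms $\psi_{il}$ with $l>i$ and $r_l\le r_i$ sum to at least $\nu_i/2$. For these $l$, (8) gives $c_{kl}\ge c_{ki}\psi_{il}/2$. Hence
$$\sum_{k<i}c_{ki}\le\frac4{\nu_i}\sum_{k\le i<l}c_{kl}.$$
If instead $e_i(\mathbf r)>\nu_i/4$, then $\sum_{k<i}c_{ki}\le\nu_i\le4e_i$. In both cases $\sum_{k>i}c_{ki}\le2e_i$.

By (7), we obtain $\sum_k\bar c_{ki}\lesssim U/\nu_i+\bar e_i$. The definition of the force gives $\sum_k\bar c_{ik}\le|\bar g_i|+\Delta\sum_k\bar c_{ki}$. This proves (9).

**Step 2: discarding some tight inversions.** By symmetry, it suffices to bound the part of $\bar X$ that comes from tight inversions with
$$\sum_{l>j}\psi_{il}\ge n_{ij}/2. \tag{10}$$
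These have $\nu_i\ge n_{ij}/2$. If $r_i>r_j$ and $e_j\le n_{ij}/8$, then $\sum_lc_{il}\ge n_{ij}/4$. Markov's inequality, (9) and tightness give
$$P(r_i>r_j|\mathbf x)\le\frac{4T_i+8\epsilon_j}{n_{ij}}\lesssim\frac{w_{ij}}\theta\Big(\frac U{n_{ij}}+\epsilon_i+\epsilon_j\Big).$$
By (4), $\sum w_{ij}(\epsilon_i+\epsilon_j)\le2U$ and $\sum w_{ij}\le m$. So the inversions with $\epsilon_i>U/n_{ij}$ contribute $\lesssim U$ to $\bar X$. Those with $n_{ij}>\theta^2$ contribute $\lesssim mU/\theta^3+U\lesssim\theta U$.

Let $B$ be the set of the remaining inversions. Its members satisfy (10) and
$$\theta\le n_{ij}\le\theta^2,\qquad w_{ij}\ge1/\theta,\qquad T_i\lesssim U/n_{ij}. \tag{11}$$
By (5), for each $\mathbf r$ at most $4\theta e(\mathbf r)$ members of $B$ have $e_i+e_j\ge1$. Their contribution is also $\lesssim\theta U$.

Call $(i,j)\in B$ *clean* in $\mathbf r$ if $r_i>r_j$ and $e_i=e_j=0$. Only clean pairs remain to be counted. For $n\in\{\theta,2\theta,4\theta,\dots\}$, let $B_n$ consist of the members of $B$ with $n\le n_{ij}<2n$. Let $X_n(\mathbf r)$ count the clean pairs in $B_n$.

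**Step 3: clean pairs occur rarely.** Suppose that $B_n$ is nonempty, so that $n\le2m$. Divide $1,\dots,m$ into windows of $\lceil n/8\rceil$ consecutive indices, the last possibly shorter. There are $O(m/n)$ windows.

Consider a window $I$ that contains the second index of some pair in $B_n$. Among these pairs, choose $(i^*,j^*)$ with the smallest first index. At most $n/8$ indices of $I$ follow $j^*$, so (10) gives
$$\sum_{l>\max I}\psi_{i^*l}\ge n/4.$$
If any $(i,j)\in B_n$ with $j\in I$ is clean, then $r_{i^*}\ge r_i>r_j\ge r_l$ for all $l>\max I$. In that event $\sum_lc_{i^*l}\ge n/4$. By (11), the event has probability at most $4T_{i^*}/n\lesssim U/n^2$. Summing over the windows,
$$P(X_n>0|\mathbf x)\lesssim mU/n^3. \tag{12}$$

**Step 4: many clean pairs force many more errors.** Pairs in $B_n$ have $w_{ij}>\theta/(2n)$. By (4), an object is the first index of at most $2n/\theta$ of them, and the second index of at most $2n/\theta$ of them.

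Fix $\mathbf r$ and a level $a$. Let $X_{n,a}$ count the clean pairs in $B_n$ with $r_i=a$. Among them we can greedily choose $\mu\ge\theta X_{n,a}/(4n)$ disjoint pairs $(i_1,j_1),\dots,(i_\mu,j_\mu)$. Number these so that $f_{i_1}\le\dots\le f_{i_\mu}$.

For $u\le v$, we have $f_{i_u}\le f_{i_v}\le f_{j_v}$ and $r_{i_u}=a>r_{j_v}$. This gives at least $\mu^2/2$ errors whose first object has level $a$. Different levels give different errors, so $\sum_aX_{n,a}^2\le32(n/\theta)^2L$. Consequently
$$X_n(\mathbf r)\le(n/\theta)\sqrt{32K\,L(\mathbf r)}.$$
The Cauchy–Schwarz inequality and (12) now give
$$\bar X_n\lesssim\frac n\theta\sqrt{K\bar L\cdot\frac{mU}{n^3}}=\theta\sqrt{\frac{U\bar L}{n}}.$$
Summing the geometric series over $n\ge\theta$ yields $\sum_n\bar X_n\lesssim\sqrt{\theta U\bar L}$.

With Step 2 and (6), we obtain $\bar L\lesssim\theta U+\sqrt{\theta U\bar L}$. Hence $\bar L\lesssim\theta U$, and (3) completes the proof. $\square$

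### 3.4 A Matching Lower Bound

The example is a long chain of blocks. In each block, a large group of identical objects lets rare ratings reverse a preference that frequent ratings support. We choose the scores first, and then solve for masses that make the total force zero.

**Theorem 7.** *Let $\phi$ be logistic. There are absolute constants $c_0>0$ and $m_0$ such that $\rho_m\ge c_0\,d\,(pm)^{1/4}$ for all $m\ge m_0$ in each of the following cases.*

*(i) $D\equiv1$, $d=1$, and $p$ is an integer with $1\le p\le\min\{(K-1)/2,\,m^{1/3}\}$.*

*(ii) $D(a,c)=D(b,c)$ for some $a<b<c$, $d=D(a,b)/D(a,c)$, and $p=1$.*

*Proof.* In this proof we scale $\phi$ so that $\psi(z)=1/(1+e^z)$. In case (i), *high* and *low* mean the levels $K-1$ and $0$. In case (ii), they mean $c$ and $a$, and we scale $D$ so that $D(a,c)=1$. Put
$$q=200\lceil(pm)^{1/4}\rceil,\qquad N=\Big\lfloor\frac{m-2}{q+2p}\Big\rfloor,\qquad J=10q^2.$$
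Then $2p\le q/100$ and $q\le400m^{1/3}$. For large $m$, we have $N\ge m/(2q)$.

**Step 1: objects and scores.** Arrange the objects in a sequence of blocks. There are $N$ *main blocks*, each consisting of a *crowd* of $q$ objects followed by objects numbered $1,\dots,2p$. Every other object forms a block of its own, and the first and last blocks are of this kind.

Numbered object $k$ has *strength* $s_k=1/2-\lceil k/2\rceil/q$, which lies in $[0.49,0.5]$. All other objects have strength $1$. For a small $t>0$, an object of strength $s$ in the $\ell$-th block receives the score $\log(t^\ell s)$. Even-numbered objects receive an additional $\log(1-t)$. In particular, object $2u-1$ is scored strictly above object $2u$.

**Step 2: ratings.** We use three kinds.

- Each main block has a *graded rating* of mass $1$. Earlier blocks and the crowd are high, and later blocks are low. The objects $2,1,4,3,\dots,2p,2p-1$ receive strictly decreasing levels, starting below high and ending at low. In case (ii), object $2$ receives level $b$. In both cases, every pair of a crowd object and a numbered object of this block has weight $1$. This is where flatness is used.
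- There are two *reversing ratings*, each of mass $J/m$. In one, the first object is low and all others are high. In the other, the last object is high and all others are low.
- There is a *cut rating* at each gap of the sequence that is not inside a crowd. Objects before the gap are high, and objects after it are low. Their masses are to be determined.

All the force vectors lie in the space $V$ of vectors that sum to zero and are constant on each crowd. The number of cut ratings equals $\dim V$.

**Step 3: the forces as $t\to0$.** For objects in different blocks, $\psi_{kl}$ tends to $0$ if $k$ is in the earlier block, and to $1$ otherwise. Within a block, $\psi_{kl}\to s_l/(s_k+s_l)$. In the limit, a graded rating or a cut inside a block therefore acts only within that block. The two reversing ratings together exert $-J$ on the first object, $J$ on the last, and $0$ elsewhere.

Let $S_\ell^+$ and $S_\ell^-$ be the sums of $s$ and of $1/s$ over block $\ell$. Consider the force vector of the cut between blocks $\ell$ and $\ell+1$, divided by $t$. Its limit is $S_{\ell+1}^+/s$ on an object of strength $s$ in block $\ell$, is $-sS_\ell^-$ on such an object in block $\ell+1$, and is $0$ elsewhere. Give this cut the provisional mass $J/(tS_\ell^-S_{\ell+1}^+)$.

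In the limit, these cuts and the reversing ratings exert zero total force on every block. On numbered object $k$ of a main block, with sums $S^\pm$, they exert
$$\pi_k=J\Big(\frac1{s_kS^-}-\frac{s_k}{S^+}\Big).$$
Since $q\le S^\pm\le1.03q$, we have $14q\le\pi_k\le21q$.

**Step 4: balancing a main block.** Let $y_k$ be the mass of the cut just before object $k$, and let $Z_k=1+y_1+\dots+y_k$. Define
$$\alpha_k=\frac{qs_k}{1+s_k}\in[q/4,q/3],\qquad\kappa_{kl}=\frac{\min\{s_k,s_l\}}{s_k+s_l}.$$
Let $\tau_k$ be the limiting force on $k$ from the other numbered objects in the graded rating, so that $|\tau_k|\le2p\le q/100$. The limiting total force on $k$ vanishes exactly when
$$\alpha_kZ_k+\sum_{l=1}^{2p}\kappa_{kl}(Z_k-Z_l)=\pi_k+\tau_k. \tag{13}$$
This system is strictly diagonally dominant, so it has a unique solution. Its right sides lie in $[13q,22q]$. Considering the equations at the largest and smallest coordinates gives $39\le Z_k\le88$. In particular, $y_1>0$.

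Subtracting consecutive equations gives
$$\begin{aligned}\Big(\alpha_{k+1}+\sum_l\kappa_{k+1,l}\Big)y_{k+1}={}&(\pi_{k+1}-\pi_k)+(\tau_{k+1}-\tau_k)+(\alpha_k-\alpha_{k+1})Z_k\\&+\sum_l(\kappa_{k+1,l}-\kappa_{kl})(Z_l-Z_k).\end{aligned}$$
If $k$ is odd, the two strengths are equal, and the right side is $\tau_{k+1}-\tau_k=d$. Therefore
$$0<y_{2u}\le4d/q\qquad(1\le u\le p). \tag{14}$$

If $k$ is even, which occurs only in case (i), then $s_k-s_{k+1}=1/q$. The functions $s'/(s+s')$ and $\min\{s,s'\}/(s+s')$ are $1$-Lipschitz in each variable on $[0.49,0.5]^2$. The four terms on the right are bounded as follows.

- The first is at least $J(4/q)/(1.03q)>38$.
- The second is at least $-7$. The objects $k-1,\dots,k+2$ give six terms of size at most $1$, and each other numbered object changes its contribution by at most $1/q$.
- The third is non-negative.
- The fourth is at least $-49\cdot2p/q>-1$.

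So every $y_k$ is positive. The limiting force on the crowd vanishes as well, because it is constant on the crowd and the forces in the block sum to zero.

**Step 5: returning to positive $t$.** The limiting force vectors of the cuts, with those between blocks divided by $t$, are linearly independent. To see this, take a linear combination that vanishes. Summing its coordinates over the first $\ell$ blocks shows that the cut after block $\ell$ has coefficient zero. Within a main block, the partial sums of the remaining coefficients solve the homogeneous version of (13), so they are zero too.

These vectors are therefore a basis of $V$, and they remain a basis for small $t>0$. Keep the masses of the graded and reversing ratings fixed. The coefficients in this basis that make the total force exactly zero converge to the positive values found above. For small $t$ they are positive, and the scores of Step 1 minimize the resulting surrogate risk.

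**Step 6: the true risks.** The minimizer reverses $p$ pairs in each graded rating, so its true risk is at least $Npd$.

Now take the original sequence and exchange objects $2u-1$ and $2u$ throughout. This order makes no error on the graded ratings. It makes one error on each cut just before an even-numbered object, and none on the other cuts. It makes $m-1$ errors on each reversing rating. Using (14) and letting $t\to0$,
$$\rho_m\ge\frac{Npd}{4Npd/q+2J}\ge\Big(\frac4q+\frac{40q^3}{mpd}\Big)^{-1}.$$
Since $q=\Theta((pm)^{1/4})$ and $d\le1$, the theorem follows. $\square$

We can now state the main result.

**Theorem 8.** *Let $\phi$ be the logistic loss.*

*(1) For RankNet, that is, for $D\equiv1$, and for all $K\ge3$ and $m\ge2$,*
$$\rho_m=\Theta\big(\min\{(Km)^{1/4},\,m^{1/3}\}\big)$$
*with absolute constants.*

*(2) For any fixed $K$ and $D$, we have $\rho_m=\Theta(1)$ if $D$ is strict, and $\rho_m=\Theta(m^{1/4})$ if $D$ is flat.*

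*Proof.* The upper bounds follow from Theorems 4, 5 and 6, together with Theorem 1. For $m<m_0$, the lower bounds follow from $\rho_m\ge1$.

For part (1), apply Theorem 7(i) with $p=\lfloor\min\{(K-1)/2,m^{1/3}\}\rfloor$. For part (2), a flat $D$ has levels $a<b<c$ with $D(a,c)=D(b,c)$ or $D(a,c)=D(a,b)$. Reversing the levels and negating the scores turns the second case into the first and preserves the ratio. Theorem 7(ii) then applies. $\square$

## 4 Discussions

### 4.1 Relationships with Previous Work

**1. Approximate consistency vs. consistency under RDPS.** Lan et al. [13] obtain ratio $1$ on a restricted family of probability spaces. We keep their losses and weights and remove the restriction. Theorem 2 builds on their idea of subtracting the optimality conditions of two objects and using the monotonicity of $D$. Under RDPS, each unfavorable rating is offset by its dual rating. Here its effect is charged to the optimal risk. Greedy matchings and the view of a stationary point as a circulation are standard tools.

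**2. Approximate consistency vs. inconsistency.** The results of [6, 10, 12] rule out exact consistency. Consistent alternatives use univariate losses for binary ratings [9], or surrogates with one coordinate per pair [15]. Struminsky et al. [16] also seek guarantees for inconsistent surrogates, and obtain additive ones for a quadratic surrogate. We are not aware of earlier work that determines the ratio of RankNet for three or more levels, or that separates strict from flat weights.

**3. Approximate consistency vs. rank aggregation.** For $D\equiv1$, minimizing the conditional true risk is the problem of aggregating rankings with ties. Ailon [1] gave $2$- and $3/2$-approximation algorithms for it, which do not minimize a pairwise surrogate. RankNet corresponds to fitting the Bradley–Terry model [2] with tied comparisons discarded. When no rating contains a tie, that fit orders the objects by Borda count, a $5$-approximation by Coppersmith et al. [8]. Theorem 8 shows that with arbitrary ties its ratio is $\Theta(m^{1/3})$. Mathieu and Mauras [14] observed that a different extension of Borda count, by average rank on top-lists, also has no constant ratio.

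### 4.2 Explanation of the Role of Weights

Suppose that a rating puts a crowd of $q$ objects above object $i$, and $i$ above $j$. With equal weights, the crowd pushes $i$ and $j$ down equally, and only their direct comparison separates them. A second rating that ties $j$ with the crowd and puts $i$ below it separates them through about $q$ comparisons. The second rating can therefore prevail with only about $1/q$ of the mass. With strict weights, the crowd separates the pair in both ratings, and this advantage disappears.

In Theorem 7 with $p=1$, holding the crowds near their pairs costs the optimal ranking about $q^2$. That cost is paid once for all $m/q$ blocks. The optimal risk is at most of order $m/q^2+q^2$, while RankNet pays at least order $m/q$. Taking $q=m^{1/4}$ gives the fourth root, and Theorem 6 shows that no other construction does worse.

The remedy is to change the training weights. Train the logistic loss with $D(a,b)=|a-b|$, and take as the reference order one that is optimal for the *unweighted* true loss. Theorem 3 with $\theta=\gamma=1$, $\Delta=K-1$ and $\Lambda=2$ gives
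$$\bar L\le19(K-1)\bar e+G.$$
By (2), the limiting unweighted risk is at most $19(K-1)$ times its optimum, for every list length and probability space. Weights based on gain differences are usually motivated by measures such as NDCG [3, 5]. This bound gives a reason to use them even when all errors count equally.

These are worst-case results over unrestricted ranking functions. The constants in Theorem 7 are not optimized, so it describes growth in $m$ rather than behavior on short lists. We do not treat the nondifferentiable hinge loss. For other Lipschitz losses with flat weights, we prove only the upper bound $O(m^{1/3})$.

## 5 Conclusions

We have determined, up to constant factors, how far the logistic, squared hinge and exponential pairwise methods can be from optimal on multi-level ratings with no assumption on the probability space. For a fixed number $K\ge3$ of levels, RankNet loses a factor of order $m^{1/4}$, and the factor grows to $m^{1/3}$ as levels are added. A Lipschitz loss combined with strictly monotone weights stays within a constant factor of the optimal risk for every list length.
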